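\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Parameter Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}

\title{Flip Dynamics for Sampling Colorings: The Limits of Changing the Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the number of colors needed by coupling proofs for the flip dynamics on $k$-colorings of graphs of maximum degree $\Delta$. Vigoda (1999) proved contraction in Hamming distance for $k>(11/6)\Delta$, and Chen et al.\ (2019) showed that $11/6$ is optimal for that metric. Carlson and Vigoda (2025) reached $1.809\Delta$ by discounting a disagreement for each of its ``unblocked'' neighbors. We show that this approach cannot pass $1.8$. Let the weight of a disagreement be any function, with values in $[1/2,1]$, of its numbers of unblocked, singly blocked and multiblocked neighbors. If $\Delta+2\le k\le1.8\Delta-O(1)$, then on some tree there are two neighboring colorings whose expected distance increases under every coupling. We also give a barrier for arbitrary metrics: for large $\Delta$ and $\Delta+2\le k\le1.489\Delta$, there are graphs on which every Markovian coupling of the flip dynamics needs exponential time. Both results hold for all flip probabilities $P_j\in[0,1]$ with $P_1=1$ and bounded cluster size.
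\end{abstract}

\section{Introduction}

Sampling a uniformly random proper $k$-coloring of an $n$-vertex graph $G=(V,E)$ of maximum degree $\Delta$ has long been a test problem for the coupling method. Jerrum~\cite{Jerrum} used a coupling to prove that the single-site Glauber dynamics mixes rapidly when $k>2\Delta$. Vigoda~\cite{Vigoda} lowered this bound by introducing the \emph{flip dynamics}.

A \emph{cluster} of a proper coloring is a connected component of the subgraph induced by two colors, taken together with that pair of colors. \emph{Flipping} the cluster exchanges the two colors on it. Given flip probabilities $(P_j)_{j\ge1}$, one step of the dynamics is as follows:
\begin{itemize}
\item Select at most one cluster, where cluster $S$ is selected with probability $P_{|S|}/(nk)$.
\item Flip the selected cluster, if there is one.
\end{itemize}
We call $(P_j)$ \emph{admissible with range $M$} if $P_1=1$, $0\le P_j\le1$ for all $j$, and $P_j=0$ for $j>M$. We do not assume monotonicity. Range $1$ gives the Glauber dynamics, and the settings in~\cite{Vigoda,CDMPP,CV} have range $6$.

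Vigoda showed that suitable flip probabilities make the Hamming distance contract when $k>(11/6)\Delta$. Chen, Delcourt, Moitra, Perarnau and Postle~\cite{CDMPP} proved that no flip probabilities and no one-step coupling improve on $11/6$ for that metric, and they gained about $10^{-5}$ by changing the metric. Carlson and Vigoda~\cite{CV} then obtained $k\ge1.809\Delta$ for $\Delta\ge125$. They classify the neighbors of a disagreement as unblocked, singly blocked or multiblocked, and give the disagreement weight $1-\eta d^0/\Delta$, where $d^0$ counts the unblocked neighbors and $0\le\eta<1/2$. They asked for a constant below $1.8$, and whether a similar metric can reach $1.763$ on triangle-free graphs.

The mixing question has since been settled by other methods. After work of Li and Oveis Gharan~\cite{LO} and Yang~\cite{Yang}, Boban et al.~\cite{Boban} proved optimal mixing of the Glauber dynamics for $k\ge(1+\eps)\Delta$ and large $\Delta$, and Mizgerd~\cite{Mizgerd} proved polynomial mixing for $k\ge\Delta+2$. These results do not determine where the flip dynamics contracts. Contraction is of separate interest. When it holds under all pinnings, in a metric comparable to Hamming distance, it gives coupling independence, and hence deterministic counting algorithms~\cite{CFGZZ} and zero-free regions~\cite{SS}. The lower bound of~\cite{CDMPP} does not apply once the metric is changed.

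Our first result shows that the constant $1.809$ is within $0.009$ of the best possible for its approach. A \emph{blocking metric} is a path metric in which the weight of a disagreement is an arbitrary function, with values in $[1/2,1]$, of its two colors and its numbers of unblocked, singly blocked and multiblocked neighbors (Definition~\ref{def:blocking}). The interval $[1/2,1]$ is the one allowed by the path coupling theorem of~\cite{CV}.

\begin{theorem}\label{thm:blocking}
There is an absolute constant $C$ such that the following holds whenever $\Delta+2\le k\le1.8\Delta-C$. For all admissible flip probabilities and every blocking metric $\rho$, there are a tree of maximum degree $\Delta$ and proper $k$-colorings $X,Y$ of it, differing at one vertex, such that every one-step coupling $(X,Y)\to(X',Y')$ of the flip dynamics satisfies
\[
\E[\rho(X',Y')]>\rho(X,Y).
\]
\end{theorem}

Since the example is a tree, blocking metrics can achieve neither of the two goals above.

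Our second result lets the flip probabilities and the metric be optimized together, with no restriction on the metric. Let $\beta^*=1.48908\ldots$ be the solution of $\beta=2-e^{-1/\beta}$.

\begin{theorem}\label{thm:general}
For every $\eps>0$ there is $\Delta_0$ such that, if $\Delta\ge\Delta_0$ and $\Delta+2\le k\le(\beta^*-\eps)\Delta$, then the following holds for some $\gamma>0$ and all large even $n$. There are a $\Delta$-regular graph on $n$ vertices and a distribution on initial pairs of proper $k$-colorings such that, for all admissible flip probabilities with range $M$, every Markovian coupling, and every $N\ge0$,
\[
\Pr(X_t=Y_t\text{ for some }t\le N)\le5(N+1)e^{-\gamma n/M}.
\]
\end{theorem}

\begin{corollary}\label{cor:metric}
On these graphs, suppose that the flip dynamics contracts by a factor $1-\delta$ in some metric whose largest and smallest nonzero distances have ratio $K$. Then $\delta^{-1}\log(2K)\ge\frac1{10}e^{\gamma n/M}-2$.
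\end{corollary}

These chains contain all Glauber moves, so they mix in polynomial time by~\cite{Mizgerd} and comparison of Dirichlet forms. Theorem~\ref{thm:general} therefore separates mixing from Markovian coupling, as Kumar and Ramesh~\cite{KR} did for the Jerrum--Sinclair chain.

The constant $\beta^*$ is due to Molloy~\cite{Molloy}. It is where analyses of Jerrum's coupling for the Glauber dynamics stop on graphs of large girth~\cite{Molloy,DFHV}, and non-Markovian couplings pass it~\cite{HV,JMV}. The main point of Theorem~\ref{thm:general} is that larger flips do not pass it, although they do improve the worst-case constant from $2$ to $11/6$.

\subsection{Proof Overview}

Both proofs use weak duality for optimal transport. We give each move of each chain a \emph{price}, so that any two moves made together change the distance by at least the sum of their prices. The expected price depends only on the marginals, so it bounds all couplings at once.

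In Theorem~\ref{thm:blocking} the weight function is arbitrary. We compare it with a linear test function and work at a profile where their ratio is smallest, as in the Collatz--Wielandt bound for positive matrices. There the test function bounds every change of weight from below. We then realize this profile on a tree. Near the disagreement we use extremal configurations from~\cite{Vigoda,CDMPP}. Further out, where the metric cannot see, we control how often neighbors change their blocking level and how heavy new disagreements are. In particular, the tree attains the rates $(1+P_2)\Delta$ and $k-\Delta$ that appear as estimates in~\cite{CV}. What remains is three inequalities in $P_2$ and $P_3$.

For Theorem~\ref{thm:general} we follow the strategy of~\cite{KR} and show that two nearby copies drift apart. On a random regular graph, a small linear set of disagreements behaves like a collection of isolated ones. By local uniformity, in the spirit of~\cite{DF,Molloy}, their clusters resemble Poisson branching processes. The expected price is then a linear form in $(P_j)$. The coefficient of $P_1$ is positive exactly when $k/\Delta<\beta^*$, and we find prices that make all other coefficients nonnegative.

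We construct the tree in Section~\ref{sec:instance} and prove Theorem~\ref{thm:blocking} in Section~\ref{sec:analysis}. Section~\ref{sec:general} proves Theorem~\ref{thm:general}.

\section{Preliminaries}

Let $\Omega=[k]^V$ be the set of labelings, let $\pi$ be the uniform distribution on proper colorings, and let $H$ denote Hamming distance. The flip dynamics is symmetric on proper colorings, so it preserves $\pi$.

\subsection{Couplings and Contraction}

A coupling $(X_t,Y_t)_{t\ge0}$ is \emph{Markovian} if, given the joint history up to time $t$, each of $X_t\to X_{t+1}$ and $Y_t\to Y_{t+1}$ is a step of the dynamics. The dynamics \emph{contracts} by a factor $1-\delta$ in a metric $\rho$ if every pair of proper colorings has a one-step coupling with $\E[\rho(X',Y')]\le(1-\delta)\rho(X,Y)$. Path coupling~\cite{BD} derives this property for a path metric from the same inequality on adjacent pairs.

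\subsection{Blocking Metrics}

We use the blocking levels of~\cite{CV}. Suppose that $\sigma,\tau\in\Omega$ differ only at $z$, and let $I=\{\sigma(z),\tau(z)\}$. A neighbor $u$ of $z$ has \emph{level} $2$ if $\sigma(u)\in I$. Otherwise its level is
\[
\min\bigl\{2,\ |\{w\in N(u)\setminus\{z\}:\sigma(w)\in I\}|\bigr\}.
\]
Levels $0,1,2$ are called unblocked, singly blocked and multiblocked. The \emph{profile} of the pair is $\dd=(d^0,d^1,d^2)$, where $d^i$ is the number of neighbors of level $i$.

\begin{definition}\label{def:blocking}
A \emph{blocking metric} is specified by a function $\omega(\dd,I)\in[1/2,1]$, which may depend on $k$, $\Delta$ and the flip probabilities. On a given graph, join each pair of labelings that differ at one vertex by an edge of length $\omega(\dd,I)$. The metric $\rho$ is the resulting shortest-path distance.
\end{definition}

Two edges have total length at least $1$, so the distance between adjacent labelings is the length of their edge.

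\subsection{Prices}

A \emph{move} of a proper coloring $X$ is a cluster $S$ with $|S|\le M$, or the empty move $\emptyset$. We write $X^S$ for the resulting coloring.

\begin{lemma}\label{lem:dual}
Let $\rho$ be a metric, and let $p$ and $q$ be real functions on the moves of $X$ and $Y$ with $p(\emptyset)=q(\emptyset)=0$. Suppose that $\rho(X^S,Y^T)-\rho(X,Y)\ge p(S)+q(T)$ for all moves $S,T$. Then every one-step coupling satisfies
\[
nk\,\E[\rho(X',Y')-\rho(X,Y)]\ge\sum_{S\ne\emptyset}P_{|S|}\,p(S)+\sum_{T\ne\emptyset}P_{|T|}\,q(T).
\]
\end{lemma}

\begin{proof}
Take expectations in the hypothesis and use the marginal laws of $S$ and $T$.
\end{proof}

We call the right-hand side the \emph{total price}.

\section{Hard Instance Definition}\label{sec:instance}

In this section and the next, fix $(P_j)$ and $\omega$, and let $\alpha=k/\Delta\le1.8$. We may take $M\ge7$. By increasing $C$, we may also assume that $\Delta$ exceeds any given absolute constant. All constants in $O(\cdot)$ are absolute.

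\subsection{Test Function}

Let
\begin{equation}\label{eq:mu}
\mu=\max\{0.2-P_3,\ \ P_2-0.3,\ \ 2P_3-0.3\}.
\end{equation}
Averaging the first and third terms with weights $2/3$ and $1/3$ gives $\mu\ge1/30$.

\begin{setting}\label{set:y}
Let $t=|\mu-0.05|$, and define $\ell,y_0,y_1,y_2$ by
\[
\begin{array}{l|cccc}
&\ell&y_0&y_1&y_2\\\hline
\text{Case A: }\mu\ge0.05&1&\min\{0.06+t/2,\,0.5\}&0&\min\{t/2,\,0.075\}\\
\text{Case B: }\mu<0.05&2&0.06+0.85t&1.1t&0
\end{array}
\]
Put $h_i=1-y_i$, $y_*=y_1+y_2$, and $h_*=1-y_*=\min\{h_1,h_2\}$.
\end{setting}

In Case B we have $t\le1/60$. Hence, in both cases,
\begin{equation}\label{eq:hprops}
h_\ell=1,\qquad 1/2\le h_0\le h_1,\qquad 0.925\le h_1,h_2\le1.
\end{equation}
For a profile with $d^0+d^1+d^2=\Delta$, let $h(\dd)=\frac1\Delta\sum_id^ih_i$. Let $\lambda$ be the minimum of $\omega(\dd,I)/h(\dd)$ over these profiles and all color pairs $I$. Then
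\begin{equation}\label{eq:touch}
\omega(\dd,I)\ge\lambda h(\dd)\quad\text{for all such }\dd,I,\qquad\text{and}\qquad 0<\lambda\le1,
\end{equation}
where $\lambda\le1$ follows from $h_\ell=1$. Fix a minimizer $(\dd_*,\{a,b\})$. Write $\dd_*=(x_0\Delta,x_1\Delta,x_2\Delta)$ and
\[
\bar h=h(\dd_*)\in[1/2,1],\qquad \bar y=1-\bar h=\sum_ix_iy_i.
\]

\subsection{The Tree}

We assign a \emph{type} $(m,j)$ to each level. Level $0$ has type $(1,1)$ and level $2$ has type $(2,3)$. Level $1$ has type $(1,2)$, $(2,2)$ or $(2,3)$ according to whether the first, second or third term attains the maximum in~\eqref{eq:mu}, with ties broken arbitrarily.

Choose a set $U$ of $\Delta$ colors other than $a,b$, and identify it with $\mathbb Z_\Delta$. The root $v$ has $X(v)=a$ and $Y(v)=b$. All other vertices have the same color in $X$ and $Y$, and are added in four stages.
\begin{enumerate}
\item \emph{Neighbors.} Give $v$ exactly $x_i\Delta$ neighbors intended for level $i$. If that level has type $(m,j)$, split them into groups of size $m$. A leftover neighbor forms a group of type $(1,j)$. Give each group its own color from $U$.

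\item \emph{Core.} Extend each neighbor $u$, of color $c$ and type $(m,j)$, to a path $K_u$ on $j$ vertices whose colors alternate between $c$ and $a$. The vertex $u$ is an endpoint of $K_u$ for levels $0$ and $1$, and is the midpoint for level $2$. The vertices of these paths are the \emph{core vertices}. The neighbors of $u$ in $K_u$ are its \emph{blockers}.

\item \emph{Fillers.} Bring each vertex of $K_u$ up to degree $\Delta$ by adding children, called \emph{fillers}, with the distinct colors $c+1,c+2,\ldots$ of $U\setminus\{c\}$. There is one exception: in Case A, if $u$ is intended for level $2$, all fillers of its two blockers receive color $c+1$.

\item \emph{Tails.} An \emph{$a$-tail} at a filler of color $e$ is a pendant path on $M$ new vertices colored $a,e,a,e,\ldots$, and a $b$-tail is defined in the same way. A filler of a level-$0$ neighbor receives one leaf of color $b$. A filler of any other neighbor of $v$ receives one $a$-tail and $\ell$ $b$-tails. Every remaining filler receives $\ell$ $a$-tails.
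\end{enumerate}
Both colorings are proper, the maximum degree is $\Delta$, and the profile at $v$ is $\dd_*$. Thus $\rho(X,Y)=\lambda\bar h$.

\subsection{Characterizing Moves and Disagreements}

A cluster containing a filler and one of its tails has more than $M$ vertices, so it is not a move. Call a nonempty move \emph{common} if it avoids $v$ and is a cluster of both $X$ and $Y$. A cluster avoiding $v$ fails to be a cluster of the other coloring only if $v$ joins it there. The remaining nonempty moves are therefore the following.
\begin{itemize}
\item The singleton recolorings of $v$ to $b$ in $X$, and to $a$ in $Y$.
\item The singleton recolorings of $v$, in either chain, to a \emph{free} color, meaning a color outside $\{a,b\}$ that is absent from $N(v)$.
\item For each neighbor $u$ of color $c$, the recoloring $R_u$ of $u$ to $b$ in $X$, and the $\{a,c\}$-cluster $K_u$ in $Y$.
\item For each group of color $c$ and type $(m,j)$, two \emph{large} moves. In $X$, the $\{a,c\}$-cluster $L_c$ through $v$ has size $1+mj$. In $Y$, the $\{b,c\}$-cluster $L'_c$ through $v$ has size $1+m$.
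\end{itemize}
A common move is a singleton, an edge from a core vertex to a filler, or an edge from a filler to its leaf. It contains at most one core vertex, and never gives a neighbor of $v$ the color $a$ or $b$. Every move has at most $7$ vertices.

We assign a \emph{value} to each possible disagreement according to its vertex and its pair of colors:
\[
\begin{array}{l|l|c}
\text{Vertex}&\text{Color pair}&\text{Value}\\\hline
v&\{a,b\}&\bar h\\
v&\{b,c\},\ c\in U&h_1\\
v&\{a,c\},\ c\in U&h_*\\
\text{neighbor of level }0&\text{any pair containing }b&h_1\\
\text{neighbor of level }1\text{ or }2&\{a,b\}&h_2\\
\text{neighbor of level }1\text{ or }2&\{b,e\},\ e\ne a&1\\
\text{vertex of }K_u\setminus\{u\}&\{a,X(u)\}&1
\end{array}
\]
Every other disagreement has value $1/2$. Let $W(S,T)$ be the sum of the values of the disagreements between $X^S$ and $Y^T$.

\begin{lemma}\label{lem:value}
For all moves $S,T$, we have $\rho(X^S,Y^T)/\lambda\ge W(S,T)-O(1/\Delta)$.
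\end{lemma}

\begin{proof}
First take a row of the table, and compute the profile $\dd$ of that vertex and color pair with all other vertices colored as in $X$. We claim that $h(\dd)$ is at least the stated value minus $O(1/\Delta)$. The first row is immediate. For fixed $c\in U$, all but $O(1)$ neighbors of $v$ have exactly one child of color $c$ and none of color $b$. This gives the next two rows. In the last four rows, all but $O(1)$ neighbors of the vertex are fillers whose levels are $1$, $2$, $\ell$ and $\ell$, respectively. This proves the claim.

Now take a shortest path from $X^S$ to $Y^T$. Its endpoints differ at no more than $15$ vertices, so it has at most $30$ edges. Every labeling on it thus differs from $X$ at $O(1)$ vertices. In a tree, relabeling one vertex changes the level of at most one neighbor of any given vertex. Hence the claim holds along the whole path.

Let $z$ be a disagreement. If the path relabels $z$ at least twice, these edges have total length at least $1\ge\lambda$, and all values are at most $1$. If it relabels $z$ once, that edge has the color pair of the disagreement. Its length is at least $1/2\ge\lambda/2$. For a row of the table, its length is also at least $\lambda$ times the value, up to $O(1/\Delta)$, by~\eqref{eq:touch}. Summing over $z$ proves the lemma.
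\end{proof}

\section{Coupling Analysis of Blocking Metrics}\label{sec:analysis}

We apply Lemma~\ref{lem:dual} to the metric $\rho/\lambda$. We first treat the common moves, and then price the other moves one color at a time.

\subsection{Neighbors Changing Level}

For a common move $S$, let $\delta(S)$ be the change in $h$ at $v$ when $S$ is made in both chains. At most one neighbor changes level, so $|\delta(S)|\le1/\Delta$.

\begin{lemma}\label{lem:common}
Let $r=\alpha$ in Case A and $r=\alpha-1$ in Case B. Then $\sum_{S\text{ common}}P_{|S|}\delta(S)=\Delta\Lambda+O(1)$, where
\[
\Lambda=x_0(1+P_2)(y_0-y_1)-x_1(\alpha-1)(y_0-y_1)+2x_2r(y_2-y_1).
\]
\end{lemma}

\begin{proof}
The level of a neighbor $u$ changes only when the color of one of its children enters or leaves $\{a,b\}$. Suppose that $u$ has level $0$. Each of its $\Delta-1$ fillers can take color $a$ by a move of size $1$, and color $b$ by a move of size $2$. Either move raises the level to $1$.

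If $u$ has level $1$ or $2$, the tails prevent its fillers from taking color $a$ or $b$. A blocker can take a color outside $\{a,b\}$ by a common move exactly when that color is absent from its neighborhood. Such a move is a singleton and lowers the level by one. Each blocker has $k-\Delta+O(1)$ such colors, except for the blockers of level-$2$ neighbors in Case A, which have $k-O(1)$. Finally, a change from level $i$ to level $i'$ has $\delta(S)=(y_i-y_{i'})/\Delta$.
\end{proof}

\subsection{Per-Color Analysis}

For a group of color $c$ and type $(m,j)$, let
\[
(p_c,q_c)=\begin{cases}(h_1,\,0)&\text{at level }0,\\(1,\,j-2+h_2)&\text{at levels }1\text{ and }2.\end{cases}
\]
For $u$ in the group, set $p(R_u)=p_c$ and $q(K_u)=q_c$. The large moves are priced by
\[
\begin{array}{c|cc}
&p(L_c)&q(L'_c)\\\hline
m=1&h_1-\bar h-q_c&h_*-\bar h-p_c\\
m=2&0&h_*-\bar h
\end{array}
\]
In each chain, a common move $S$ has price $\delta(S)/2$, recoloring $v$ to a free color has price $-\bar h/2$, and recoloring $v$ to its color in the other chain has price $-3$.

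\begin{lemma}\label{lem:feasible}
After subtracting $O(1/\Delta)$ from the price of each nonempty move that is not common, these prices satisfy the hypothesis of Lemma~\ref{lem:dual} for $\rho/\lambda$.
\end{lemma}

\begin{proof}
Suppose first that each of $S,T$ is common or empty. If $S=T\ne\emptyset$, the required inequality is~\eqref{eq:touch}, with no error term. The case $S=T=\emptyset$ is trivial. If $S\ne T$, there is a new disagreement, so $W(S,T)\ge\bar h+1/2$, and Lemma~\ref{lem:value} suffices for large $\Delta$.

For all other pairs, by Lemma~\ref{lem:value} it is enough to prove
\begin{equation}\label{eq:goal}
W(S,T)\ge\bar h+p(S)+q(T)-O(1/\Delta).
\end{equation}
All prices are at most $2$, so~\eqref{eq:goal} holds if one price is $-3$. We exclude those two moves from now on. Note that $R_u$ alone creates value $p_c$, and that $K_u$ alone creates value $j-1/2\ge q_c+1/2$.

\emph{(i) Neither move contains $v$.} The root contributes $\bar h$. The pair $(R_u,K_u)$ creates value exactly $p_c+q_c$. For $(R_u,K_{u'})$ with $u\ne u'$, the values created by the two moves add. If $S=R_u$ and $T$ is common or empty, then $u$ gets a pair $\{b,e\}$ with $e\ne a$, of value $p_c$. If $T=K_u$ and $S$ is common or empty, then every vertex of $K_u$ disagrees. At most two of them have value less than $1$, so their total value is at least $j-1\ge q_c$.

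\emph{(ii) Exactly one move contains $v$.} If it recolors $v$ to a free color, the root contributes $1/2\ge\bar h-\bar h/2$, and the other move creates value at least its price.

Suppose that $S=L_c$, so the root contributes $h_1$. If $m=1$ and $T=K_u\subset L_c$, then $\bar h+p(S)+q(T)=h_1$. Otherwise, the value away from $v$ is at least $q(T)+1/2-O(1/\Delta)$. Indeed, it is supplied by $T$ if $T=K_{u'}$ lies outside $L_c$, by the other path of the group if $T=K_u\subset L_c$, and by a neighbor of color $c$ if $T$ is common or empty. Since $\bar h+p(L_c)\le1\le h_1+1/2$, this gives~\eqref{eq:goal}.

Suppose that $T=L'_c$, so the root contributes $h_*\ge\bar h+q(L'_c)$. If $S=R_u$ with $u\in L'_c$, then
\[
W(S,T)=h_*+(m-1)p_c=\bar h+p(S)+q(T).
\]
Otherwise, the value away from $v$ is at least $p(S)-O(1/\Delta)$.

\emph{(iii) Both moves contain $v$.} Let $\Sigma=\bar h+p(S)+q(T)$. Every large move has price at most $1-\bar h$. If neither move is large, then $\Sigma=0$. If exactly one is large, then $\Sigma\le1$, and both $v$ and a neighbor disagree. For $(L_c,L'_{c'})$ with $c\ne c'$, we have $\Sigma\le2-\bar h\le3/2$, and there are at least three disagreements. For $(L_c,L'_c)$ with $m=2$, we have $\Sigma\le1$, and two neighbors disagree. For $(L_c,L'_c)$ with $m=1$, we have $\Sigma\le3/2-p_c\le p_c\le W(S,T)$ by~\eqref{eq:hprops}.
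\end{proof}

Only $O(\Delta)$ moves are not common, so this adjustment changes the total price by $O(1)$. The leftover groups and the two moves of price $-3$ also contribute $O(1)$.

Each free color contributes $-\bar h$. Up to $O(1)$, we account for the free colors by charging $-(\alpha-1/m)\bar h$ to each neighbor of type $(m,j)$. Sharing the prices of the large moves within each group, the contribution per neighbor is
\begin{align*}
m=1:&\quad-(\alpha-1)\bar h+p_c+P_jq_c+P_{j+1}(h_1-\bar h-q_c)+P_2(h_*-\bar h-p_c),\\
m=2:&\quad-(\alpha-\tfrac12)\bar h+p_c+P_jq_c+\tfrac12P_3(h_*-\bar h).
\end{align*}
Substituting $\bar h=1-\bar y$ puts this in the form $\mathrm{gain}-\mathrm{loss}+\mathrm{rate}\cdot\bar y$, as follows:
\begin{equation}\label{eq:table}
\begin{array}{c|l|l|l}
\text{Type}&\mathrm{gain}&\mathrm{loss}&\mathrm{rate}\\\hline
(1,1)&2-\alpha-P_2&y_1+P_2y_*&\alpha-1+2P_2\\
(1,2)&2-\alpha-P_3&(P_2-P_3)y_2+P_3y_1+P_2y_*&\alpha-1+P_2+P_3\\
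(2,j)&\frac32-\alpha+(j-1)P_j&P_jy_2+\frac12P_3y_*&\alpha-\frac12+\frac12P_3
\end{array}
\end{equation}
We use a subscript $i$ for the entries belonging to the type of level $i$. By Lemma~\ref{lem:common}, the total price is $\Delta\Phi(\alpha)+O(1)$, where
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=\Lambda+\sum_{i=0}^2x_i\,(\mathrm{gain}_i-\mathrm{loss}_i+\mathrm{rate}_i\cdot\bar y).
\end{equation}
We regard $\Phi$ as an affine function of $\alpha$, with all $x_i$, $y_i$ and $P_j$ held fixed.

\subsection{Bounding the Contributions}

\begin{lemma}\label{lem:numbers}
$\Phi(1.8)\ge0$.
\end{lemma}

\begin{proof}
At $\alpha=1.8$ we have $\mathrm{gain}_1=\mu$, and every rate in~\eqref{eq:table} is at least $R=\min\{0.8+P_2,\,1.3\}$. Since $\bar y=\sum_ix_iy_i\ge0$, it follows that $\Phi(1.8)\ge\sum_ix_i\Gamma_i$, where
\begin{align*}
\Gamma_0&=0.2-P_2-y_1-P_2y_*+Ry_0+(1+P_2)(y_0-y_1),\\
\Gamma_1&=\mu-\mathrm{loss}_1+Ry_1-0.8(y_0-y_1),\\
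\Gamma_2&=2P_3-0.3-P_3(y_2+y_*/2)+Ry_2+2r(y_2-y_1).
\end{align*}
We show that each $\Gamma_i$ is nonnegative.

\emph{Case A.} Here $\mu=0.05+t$, $r=1.8$, $y_1=0$ and $y_*=y_2$. By~\eqref{eq:mu}, both $P_2$ and $P_3$ are at most $0.35+t$. Hence
\[
\max\{P_2,P_3\}\,y_2\le0.35\cdot t/2+0.075t=t/4.
\]
Thus $\mathrm{loss}_1\le t/2$ for each possible type, and
\[
\Gamma_1\ge0.05+t-t/2-0.8(0.06+t/2)>0.
\]
Next, $P_3\ge\max\{0.15-t,0\}=0.15-2y_2$ and $R+2r\ge4.4$. Therefore
\[
\Gamma_2\ge(2-1.5y_2)(0.15-2y_2)-0.3+4.4y_2\ge0.175y_2\ge0.
\]
Finally, $\Gamma_0=(R+1+P_2)y_0+0.2-P_2-P_2y_2$. If $y_0=0.5$, this is at least $0.9+0.2-1-0.075>0$. Otherwise $y_0=0.06+t/2$. For $P_2\le0.35$ we then have
\[
\Gamma_0\ge(1.8+2P_2)(0.06+t/2)+0.2-P_2-t/4\ge0.308-0.88P_2\ge0.
\]
For $0.35\le P_2\le0.35+t$ we have $\Gamma_0\ge2.5(0.06+t/2)-0.15-t-t/4=0$.

\emph{Case B.} Here $\mu=0.05-t$ with $t\le1/60$, $r=0.8$, $y_2=0$, $y_*=y_1=1.1t$, and $y_0-y_1=0.06-t/4$. By~\eqref{eq:mu}, $P_2\le0.35-t$ and $0.15+t\le P_3\le0.175$. In particular, $R=0.8+P_2$. First,
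\[
\Gamma_2\ge2t-(0.0875+1.6)(1.1t)\ge0.
\]
Since $\mathrm{loss}_1\le(P_2+P_3)y_1$ for each possible type,
\[
\Gamma_1\ge0.05-t+0.625(1.1t)-0.8(0.06-t/4)=0.002-0.1125t>0.
\]
Finally, $\Gamma_0=0.2-P_2-0.22t+(1.8+2P_2)(0.06-t/4)$. This decreases in $P_2$, and at $P_2=0.35-t$ it equals $0.035t+t^2/2\ge0$.
\end{proof}

\subsection{Failure of Contraction}

\begin{proof}[Proof of Theorem~\ref{thm:blocking}]
By~\eqref{eq:hprops}, the slope of $\Phi$ is
\[
-\bar h-x_1(y_0-y_1)+2x_2(y_2-y_1)\le-0.5+0.15<-1/3.
\]
Lemma~\ref{lem:numbers} therefore gives $\Phi(\alpha)\ge(1.8-\alpha)/3$. By Lemmas~\ref{lem:dual} and~\ref{lem:feasible}, every coupling satisfies
\[
\frac{nk}{\lambda}\,\E[\rho(X',Y')-\rho(X,Y)]\ge\frac{1.8\Delta-k}{3}-O(1).
\]
This is positive when $C$ is large enough.
\end{proof}

\section{Handling Arbitrary Metrics}\label{sec:general}

We now prove Theorem~\ref{thm:general}, with notation independent of the previous two sections. Put $\theta=\Delta/k$. Since $\beta^*<3/2$,
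\[
\theta\in\Theta:=[1/(\beta^*-\eps),\,1]\subset[2/3,\,1].
\]

\subsection{Per-Color Analysis}

Let $X$ be a proper coloring, let $v$ be a vertex with $X(v)=a$, and let $b,c$ be two further distinct colors. Let $u_1,\ldots,u_m$ be the neighbors of $v$ with color $c$. In $G-v$, let $A_i$ be the $\{a,c\}$-component of $u_i$, and let $B_i$ be its $\{b,c\}$-component. Put
\[
A=\{v\}\cup\bigcup_iA_i,\qquad B=\{v\}\cup\bigcup_iB_i,\qquad a_i=|A_i|,\qquad b_i=|B_i|.
\]
The \emph{record} of $(v,b,c)$ in $X$ is the multiset $\{(a_i,b_i):1\le i\le m\}$. For a record, define
\[
\psi_i=\tfrac12\bigl(1+\one(a_i\ge2)+\one(b_i\ge2)\bigr),\qquad
\chi_A=\begin{cases}-1/2&\text{if }m=0,\\ \min\bigl\{0,\ \min_i\bigl(\sum_{i'\ne i}a_{i'}-\psi_i\bigr)\bigr\}&\text{if }m\ge1.\end{cases}
\]
Define $\chi_B$ in the same way from the $b_i$. We will give $A_i$ and $B_i$ the price $\psi_i$, and give $A$ and $B$ the prices $\chi_A$ and $\chi_B$. The resulting contribution to the total price is
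\[
F=\sum_{i=1}^m\psi_i(P_{a_i}+P_{b_i})+\chi_AP_{1+\sum_i a_i}+\chi_BP_{1+\sum_i b_i}\ \in[-3,3m].
\]
The \emph{ideal record} has $m\sim\mathrm{Poisson}(\theta)$, and its entries $a_i,b_i$ are independent total sizes of $\mathrm{Poisson}(\theta)$ branching processes. Each entry equals $j$ with probability $\nu_j=(\theta j)^{j-1}e^{-\theta j}/j!$.

\begin{lemma}\label{lem:ideal}
For $2/3\le\theta\le1$ and all admissible flip probabilities, the ideal record satisfies
\[
\E F\ge e^{-\theta}\bigl(\theta(2-e^{-\theta})-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $s=e^{-\theta}$ and $z=(1-s)/2<1/3$. Given $a_i$, the mean of $\psi_i$ is $\frac12+z$ if $a_i=1$, and $1+z$ otherwise. If $m=1$ then $\chi_A=-\psi_1$, and if $m\ge3$ then $\chi_A=0$. If $m=2$, then $\chi_A=-1/2$ when one index has $a_i=1$ and the other has $\psi_{i'}=3/2$, and $\chi_A=0$ otherwise. By symmetry between $A$ and $B$, we obtain $\E F=2\sum_jC_jP_j$, where
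\begin{align*}
C_1&=\theta\nu_1(\tfrac12+z)-s/2,\\
C_2&=\theta\nu_2(1+z)-\theta s\nu_1(\tfrac12+z),\\
C_3&=\theta(1+z)(\nu_3-s\nu_2),\\
C_j&=\theta(1+z)(\nu_j-s\nu_{j-1})-\theta^2s^2z\,\nu_{j-2}\qquad(j\ge4).
\end{align*}
Since $\nu_1=s$, the term $2C_1P_1$ is the claimed bound. It remains to show that $C_j\ge0$ for $j\ge2$.

We have $\nu_j/\nu_{j-1}=\theta s\,(j/(j-1))^{j-2}$. The last factor is increasing in $j$, and equals $1$, $3/2$ and $16/9$ for $j=2,3,4$. Using $\theta\ge2/3$, we get
\[
C_2=\theta s^2\bigl(\theta(1+z)-\tfrac12-z\bigr)\ge\theta s^2\bigl(\tfrac16-\tfrac z3\bigr)\ge0,
\qquad
C_3=\theta(1+z)s\nu_2\bigl(\tfrac32\theta-1\bigr)\ge0.
\]
For $j\ge4$ we have $\nu_j-s\nu_{j-1}\ge\frac5{27}s\nu_{j-1}\ge\frac5{18}\theta s^2\nu_{j-2}$. Therefore
\[
C_j\ge\theta^2s^2\nu_{j-2}\bigl(\tfrac5{18}(1+z)-z\bigr)\ge0.\qedhere
\]
\end{proof}

The function $\theta(2-e^{-\theta})$ is increasing and equals $1$ at $1/\beta^*$. Hence there is $\kappa=\kappa(\eps)\in(0,1/4]$ such that $\E F\ge4\kappa$ for all $\theta\in\Theta$.

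Call a record \emph{short} if $\sum_ia_i\le J$ and $\sum_ib_i\le J$, and identify all other records with a single symbol $\bot$. Let $F^J$ equal $F$ on short records and $-6$ on $\bot$. For the ideal record,
\[
\E F^J\ge\E F-\E[(3m+6)\one(\bot)].
\]
The last expectation is largest at $\theta=1$, and it tends to zero as $J\to\infty$. We fix $J=J(\eps)$ so that
\begin{equation}\label{eq:FJ}
\E F^J\ge3\kappa\quad\text{for all }\theta\in\Theta\text{ and all admissible }(P_j).
\end{equation}
Note that $|F^J|\le3J+6$.

\subsection{Many Disagreements}

Let $G$ have girth greater than $2J+3$. Let $X,Y$ be proper colorings, and let $D$ be their set of disagreements. An ordered edge $(v,u)$ with $v\in D$ is \emph{crowded} if it begins a path of length at most $J+1$ that ends at another vertex of $D$. A pair $(v,c)\in D\times[k]$ is \emph{clean} if:
\begin{itemize}
\item $c\notin\{X(v),Y(v)\}$;
\item the record of $(v,Y(v),c)$ in $X$ is short; and
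\item no crowded edge $(v,u)$ has $c\in\{X(u),Y(u)\}$.
\end{itemize}

\begin{lemma}\label{lem:many}
Every one-step coupling satisfies
\[
nk\,\E[H(X',Y')-H(X,Y)]\ge\sum_{(v,c)\text{ clean}}F(v,c)-6\,\bigl|\{(v,c)\in D\times[k]\text{ not clean}\}\bigr|,
\]
where $F(v,c)$ is evaluated on the record of $(v,Y(v),c)$ in $X$.
\end{lemma}

\begin{proof}
Fix a clean pair $(v,c)$. By cleanliness and the girth assumption, the sets $A_i$ are pairwise disjoint, as are the sets $B_i$. Each of $A_i$ and $B_i$ avoids $D$ and has exactly one edge to $D$, namely $u_iv$. We call this its \emph{stem}. Consequently, $A$ and the $B_i$ are clusters of $X$, while $B$ and the $A_i$ are clusters of $Y$.

We call $A_i,B_i$ \emph{small} and give them price $\psi_i$. We call $A,B$ \emph{large} and give them prices $\chi_A,\chi_B$. No cluster is priced twice: a small cluster determines its stem, and a large cluster determines $(v,c)$. Any other move $S$ has price $-3|S\cap D|$, and we call it \emph{dirty} if it meets $D$. In each chain, the sum of $|S\cap D|$ over dirty moves is at most the number of pairs that are not clean. Since $P_j\le1$, the total price is at least the claimed bound.

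It remains to check the hypothesis of Lemma~\ref{lem:dual}. Let $\mathrm{cost}=H(X^S,Y^T)-H(X,Y)$. A vertex of $(S\cup T)\setminus D$ becomes a disagreement unless it lies in both moves and their color pairs coincide. A small move has price at most its size and at most $3/2$. A large move has nonpositive price and meets $D$ once. Up to symmetry, there are four cases.

\emph{(i) $S$ is dirty.} We have $\mathrm{cost}\ge-|S\cap D|-|T\cap D|$. Moreover, $p(S)\le-|S\cap D|-2$ and $q(T)\le3/2-|T\cap D|$, which suffices.

\emph{(ii) Both moves avoid $D$.} The cost is nonnegative, so we may assume that $S=B_i$ is small. The only cluster of $Y$ that meets $S$ and has the same color pair is $B$, which meets $D$. Hence $\mathrm{cost}=|S\cup T|$. This suffices if $T$ is not small, or if it is disjoint from $S$. If $T$ is small and has the same stem, then $T=A_i$ and $|S\cup T|\ge2\psi_i$. If $T$ is small, meets $S$, and has a different stem, then each move contains a vertex outside the other, namely the end of its own stem. In that case $|S\cup T|\ge3$.

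\emph{(iii) $S=A$ is large and $T$ avoids $D$.} The vertex $v$ still disagrees, so the cost is nonnegative and we may assume that $T$ is small. If $T$ meets $A$ and has the same color pair, then $T=A_i$ for some $i$, and $\mathrm{cost}=\sum_{i'\ne i}a_{i'}\ge\chi_A+\psi_i$. Otherwise $\mathrm{cost}\ge|T|\ge q(T)$.

\emph{(iv) Both moves are large.} A disagreement is removed only if both belong to the same pair $(v,c)$. In that case, if $m\ge1$, the new disagreement at $u_1$ makes the cost nonnegative. If $m=0$, the cost is $-1=\chi_A+\chi_B$.
\end{proof}

\subsection{Local Uniformity and Sparsity}

For a record $R$, short or $\bot$, let $\nu(R)$ be its ideal probability. Let $N_R(v,b)$ be the number of colors $c$ for which $(v,b,c)$ has record $R$. Call $v$ \emph{typical} in $X$ if
\[
\sum_R\bigl|N_R(v,b)/k-\nu(R)\bigr|\le\frac{\kappa}{3J+6}\qquad\text{for every }b\ne X(v).
\]
This depends only on the colors within distance $J+1$ of $v$.

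We use Jonasson's theorem~\cite{Jonasson}: for large $\Delta$ and $k\ge\Delta+1$, the proper $k$-colorings of the infinite $\Delta$-regular tree have a unique Gibbs measure. It is the \emph{broadcast measure}, in which the root is uniform and each child independently takes a uniform color different from its parent's.

\begin{lemma}\label{lem:typical}
There is $c_0=c_0(\eps)>0$ such that the following holds for large $\Delta$, with $\xi=e^{-c_0\Delta}$. There are $g>J+1$ and $\gamma'>0$ such that, on every sufficiently large $\Delta$-regular graph of girth greater than $2g+1$,
\[
\pi(\text{more than }3\xi n\text{ vertices are atypical})\le e^{-\gamma'n}.
\]
\end{lemma}

\begin{proof}
Consider the broadcast measure, and fix the color of the root $v$ and the color $b$. The numbers of children of a vertex with one or two specified colors, other than its own, are within total variation distance $O(1/\Delta)$ of independent $\mathrm{Poisson}(\theta)$ variables. A record is determined by $O(J)$ such counts. Thus $\E N_R(v,b)/k=\nu(R)+O(J/\Delta)$.

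The $\Delta$ branches at $v$ are independent, and changing one branch affects the records of at most two colors. The number of possible records depends only on $J$. By the bounded differences inequality and a union bound over $b$ and $R$, the root is atypical with probability at most $\xi$, for a suitable $c_0$.

By uniqueness and compactness, there is $g>J+1$ such that this probability is at most $2\xi$ given any coloring of the vertices at distance $g$. In $G$, balls of radius $g$ are trees. Partition $V$ into $Q=\Delta^{2g+1}$ classes, each having pairwise distances greater than $2g$. For one class $V'$, condition on all colors at distance at least $g$ from $V'$. Its vertices are then atypical independently, each with probability at most $2\xi$. By Hoeffding's inequality, more than $2\xi|V'|+\xi n/Q$ of them are atypical with probability at most $e^{-2\xi^2n/Q^2}$. A union bound over the classes completes the proof.
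\end{proof}

Set
\[
\zeta=\frac1{4(J+2)},\qquad\phi_0=(2e\Delta)^{-3/\zeta},\qquad\phi=\frac{\phi_0}{2(J+2)\Delta}.
\]
For fixed $\eps$, the density $\phi$ is only polynomially small in $\Delta$. Hence $\xi/\phi\to0$ as $\Delta\to\infty$.

\begin{lemma}\label{lem:sparse}
For all large even $n$, there is a $\Delta$-regular graph on $n$ vertices, of girth greater than $2g+1$, in which every set $D$ with $|D|\le2\phi n$ has at most $4|D|$ crowded edges.
\end{lemma}

\begin{proof}
In the configuration model, fix a set of $s\le\phi_0n$ vertices and expose the partners of its half-edges one at a time. Each partner lies in the set with conditional probability at most $2s/n$. The set thus spans at least $l=\lceil(1+\zeta)s\rceil$ edges with probability at most $\binom{\Delta s}{l}(2s/n)^l\le(2e\Delta s/n)^{(1+\zeta)s}$. The probability that some such set does so is at most
\[
\sum_{1\le s\le\phi_0n}\bigl[e(2e\Delta)^{1+\zeta}(s/n)^\zeta\bigr]^s=o(1),
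\]
because each bracket is at most $1/2$ and tends to zero for fixed $s$. The configuration model has no cycle of length at most $2g+1$ with probability bounded away from zero as $n\to\infty$~\cite{Bollobas}. Take a graph with both properties.

Suppose that $D$ has $f$ crowded edges. Choose a witnessing path for each, and let $G'$ be their union. Then $|V(G')|\le(J+2)f\le(J+2)\Delta|D|\le\phi_0n$. In $G'$, every vertex outside $D$ has degree at least $2$, and the degrees in $D$ sum to at least $f$. Therefore
\[
f+2(|V(G')|-|D|)\le2|E(G')|\le2(1+\zeta)|V(G')|.
\]
This gives $f\le2|D|+f/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:metric}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the graph from Lemma~\ref{lem:sparse}, which does not depend on $(P_j)$. Call a coloring \emph{good} if it has at most $3\xi n$ atypical vertices.

Suppose that $X$ is good and $\phi n\le|D|\le2\phi n$. For $v\in D$, consider the sum of $F^J$ over the colors $c\notin\{X(v),Y(v)\}$. By~\eqref{eq:FJ}, it is at least $2\kappa k$ if $v$ is typical, and it is always at least $-6k$. At most $10|D|$ pairs violate the first or third condition of cleanliness, and each lowers the bound in Lemma~\ref{lem:many} by at most $3J+6$. Hence, for large $\Delta$, the increment $Z=H(X',Y')-H(X,Y)$ of any coupling satisfies
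\[
\E Z\ge\frac{|D|}{n}\Bigl(2\kappa-\frac{21\xi}{\phi}-\frac{10(3J+6)}{k}\Bigr)\ge\kappa\phi.
\]
The sizes of the clusters of a coloring sum to $n(k-1)$, so each chain recolors at most one vertex in expectation. Thus $\E|Z|\le2$. Since $|Z|\le2M$, we get $\E Z^2\le4M$. Put $\lambda=\kappa\phi/(4M)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives
\begin{equation}\label{eq:super}
\E e^{-\lambda Z}\le1.
\end{equation}

Draw $X_0$ from $\pi$, and obtain $Y_0$ by shifting all colors cyclically. Write $H_t=H(X_t,Y_t)$. Then $H_0=n$, and $X_t$ has law $\pi$ for every $t$. Let $\tau$ be the first time at which $X_t$ is not good or $H_t<\phi n$. Before time $\tau$, either~\eqref{eq:super} applies conditionally on the history, or $H_t>2\phi n$ and so $e^{-\lambda H_{t+1}}\le e^{1-2\lambda\phi n}$. Consequently,
\[
\E e^{-\lambda H_{\min\{N,\tau\}}}\le(N+1)e^{1-2\lambda\phi n}.
\]
If the copies meet by time $N$, then either one of $X_0,\ldots,X_N$ is not good, or $H_{\min\{N,\tau\}}<\phi n$. By Lemma~\ref{lem:typical} and Markov's inequality, this has probability at most $(N+1)(e^{-\gamma'n}+e^{1-\lambda\phi n})$. The theorem follows with $\gamma=\min\{\gamma',\kappa\phi^2/4\}$.
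\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Iterating the contractive couplings gives a Markovian coupling with $\Pr(X_N\ne Y_N)\le Ke^{-\delta N}$. For $N=\lceil\delta^{-1}\log(2K)\rceil$, the copies have met with probability at least $1/2$. Theorem~\ref{thm:general} then gives $N+1\ge\frac1{10}e^{\gamma n/M}$.
\end{proof}

\section{Conclusions}

For large $\Delta$, the best constant obtainable from admissible flip probabilities lies in $[1.8,\,1.809]$ for blocking metrics. It lies in $[\beta^*,\,1.809]$ for arbitrary metrics that certify polynomial mixing. The main open question is the value of the second constant on general graphs. Theorem~\ref{thm:blocking} does not cover weights that use cluster sizes or the multiplicities of colors among the neighbors, as the metric of~\cite{CDMPP} does, and it would be interesting to find the limit of that class.

Our bounds give nothing when clusters of every size may flip, and they do not apply to non-Markovian couplings. They also assume that the probability of a flip depends only on the size of the cluster. We do not know whether flip probabilities that depend on the shape or the colors of a cluster allow a Markovian coupling to pass $\beta^*$.

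\end{document}
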